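# Powers of Monge Matrices and Multiway Dynamic Programming in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Addition chain, dynamic programming, Monge matrix, multiway search tree, quadrangle inequality.

## ABSTRACT

Two $n\times n$ matrices that satisfy the quadrangle inequalities (Monge matrices) can be $(\min,+)$-multiplied in $O(n^2)$ time. Yao combined such products along an addition chain to compute $t$-th powers, and to solve recurrences with $t$-way partitions, in $O(n^2\log t)$ time. We show that the factor $\log t$ is unnecessary. Any power of a real Monge matrix can be computed with $O(n^2)$ arithmetic operations, the constant being independent of the exponent. For triangular Monge matrices with zero diagonal, the same bound is achieved on-line, with the entries arriving in a fixed order. It follows that Yao's $t$-way recurrence can be solved in $O(n^2)$ time for every $t$, under her hypothesis that the increments are nonnegative and satisfy the quadrangle and triangle inequalities. In particular, an optimal $t$-way search tree can be built in $O(n^2)$ time when only successful searches carry weight.

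## 1. INTRODUCTION.

Yao [14], generalizing Knuth's construction of optimal binary search trees [8], showed that quadrangle inequalities allow the best two-way partitions of all subintervals of $[1,n]$ to be found in $O(n^2)$ time. She then treated $t$-way partitions, first for powers of a triangular matrix (her Theorem 2) and then for a recurrence describing multiway trees (her Theorem 3). In both cases a $t$-way partition is assembled from two-way partitions along an addition chain for $t$, at a cost of $O(n^2\log t)$.

Is the addition chain needed, or is a $t$-th power as cheap as a square? We prove that it is as cheap. Both of Yao's bounds can be lowered to $O(n^2)$ under her own hypotheses, and the result on powers also holds for every square Monge matrix with real entries. The algorithms are deterministic. They are optimal for producing the full tables, which have $\Theta(n^2)$ entries. Throughout, arithmetic operations and comparisons have unit cost.

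To our knowledge, neither bound had been improved. Matrix searching [1] yields one row of a $t$-th power in $O(nt)$ time. A single entry in the triangular case is a shortest $t$-link path, for which a line of work [2][10] recently reached $O(n\log n)$ time [4]. Neither method beats repeated squaring when all entries are wanted. Faster multiplication is known for matrices in which few of the adjacent quadrangle inequalities are strict [12][5], whereas we make no such assumption. For $t$-way search trees with weights on the keys only, Gotlieb [6] gave an $O(n^2t)$ algorithm, and Yao's bound is the best we know.

An entry of a $t$-th power is the cost of a shortest walk of $t$ steps. An addition chain splits all these walks after the same number of steps. We instead split a walk $\theta$ steps after it passes the middle index. Since all factors are the same matrix, a piece can then be reused by walks that pass the middle at different times. A telescoping argument bounds the number of pieces needed, summed over about $t/3$ choices of $\theta$, by $O(tn^2)$. Hence some choice needs only $O(n^2)$ pieces. Taking the best offset in this way is borrowed from the shifting strategy of approximation algorithms [7].

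## 2. MATRIX POWERS AND QUADRANGLE INEQUALITIES.

A matrix $A$ with entries in $\mathbb R\cup\{\infty\}$ satisfies the *quadrangle inequalities (QI)*, or is *Monge*, if

$$A(i,j)+A(i',j')\le A(i',j)+A(i,j')\qquad\text{for } i\le i',\ j\le j'. \tag{1}$$

We put $(A\otimes B)(i,j)=\min_k\,(A(i,k)+B(k,j))$ and write $A^t$ for the $t$-th power under $\otimes$. The matrix $A^0$ is $0$ on the diagonal and $\infty$ elsewhere.

**Example 1.** A stock is held at one of the levels $z_1<\dots<z_n$. In each period, moving from level $i$ to level $j$ costs $A(i,j)=g(z_j-z_i)+f(j)$, where $g$ is convex and $f$ is arbitrary. Then $A$ satisfies QI, and $A^t(i,j)$ is the least cost of going from level $i$ to level $j$ in $t$ periods.

**Theorem 1.** *If an $n\times n$ matrix $A$ has real entries and satisfies QI, then for any $t\ge1$ the power $A^t$ can be computed in time $O(n^2)$, with a constant independent of $t$.*

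The proof is in Section 3. Here we collect the standard tools it uses.

A *walk* of $m$ steps is a sequence $P=(P_0,\dots,P_m)$ of *vertices* in $[1,n]$, and its cost is $\sum_r A(P_{r-1},P_r)$. We call $P_r$ the vertex at *time* $r$ and write $P[r,r']$ for the piece between two times. Let $P\wedge Q$ and $P\vee Q$ be the pointwise minimum and maximum of two walks with the same number of steps. Applying (1) at each step gives

$$\operatorname{cost}(P\wedge Q)+\operatorname{cost}(P\vee Q)\le \operatorname{cost}(P)+\operatorname{cost}(Q). \tag{2}$$

The same exchange shows that a product of matrices satisfying QI satisfies QI.

A *box* is the set of walks with given ends whose vertex at each time lies in a prescribed interval. We call $A$ *generic* if every box that contains a walk of finite cost has a unique optimal walk.

To make $A$ generic, replace $A(i,j)$ by $A(i,j)+\varepsilon j$, where $\varepsilon$ is a positive infinitesimal. Costs become pairs compared lexicographically, and (1) is preserved. If two different walks $P,Q$ were optimal in a box, then by (2) so would be $P\wedge Q$ and $P\vee Q$, which is impossible because their $\varepsilon$-terms differ. We make this replacement whenever we start to compute a power, and drop the $\varepsilon$-terms from the result. Both QI and genericity survive transposition and reversal of the order of the vertices.

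A walk is *shortest* if it is optimal among all walks with the same ends and number of steps. Every piece of a shortest walk is shortest, and so is optimal in any box that contains it. The next two lemmas are forms of a familiar comparison principle [13][3].

**Lemma 2.1.** *Let $P$ and $Q$ be the optimal walks, of finite cost, in two boxes with the same number of steps. Suppose that at every time, each end of the interval of the first box is at most the corresponding end for the second box. Then $P\le Q$ pointwise.*

*Proof.* The walk $P\wedge Q$ lies in the first box and $P\vee Q$ in the second. By (2) both are optimal, so $P=P\wedge Q$. ∎

**Lemma 2.2.** *A shortest walk of finite cost has no descent between two ascents, and no ascent between two descents.*

*Proof.* Suppose $P_r<P_{r+1}$ and $P_{r'}<P_{r'+1}$ with $r<r'$. Lemma 2.1 gives $P[r,r']\le P[r+1,r'+1]$, so no step in between descends. The other statement is symmetric. ∎

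Let $M$ satisfy QI, with entries readable in constant time. Suppose we know which rows and columns contain finite entries, and the first and last finite positions $\alpha(r),\beta(r)$ of each such row $r$. A *search in $M$* is given by increasing lists of $p$ rows and $q$ columns, with a finite *offset* $d(k)$ for each listed column. For each listed row $r$, it asks for the minimum of $M(r,k)+d(k)$ over the listed columns.

**Fact A** (Aggarwal et al. [1]). *A search takes time $O(1+p+q)$.*

**Fact B** (Larmore and Schieber [9]). *This bound holds even if the rows must be answered in increasing order, each row $r$ before any offset $d(k)$ with $k>\beta(r)$ is read.*

The cited results require total monotonicity: if a column is strictly better than an earlier column in one row, it remains so in all later rows. Infinite entries are handled as follows. Discard the rows and columns that are entirely infinite. By (1), the finite entries of each remaining row are consecutive, and $\alpha,\beta$ are nondecreasing. Rank the entries to the right of $\beta(r)$ in increasing order above the finite ones, and those to the left of $\alpha(r)$ in decreasing order above all others. Total monotonicity then follows from (1).

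We shall also search in transposed and reversed matrices. By Fact A, multiplying by a matrix that satisfies QI takes $O(n)$ time for a vector and $O(n^2)$ time for a matrix.

## 3. WALKS THAT CROSS A CUT.

Let $A$ be generic, with finite entries, and satisfy QI. Fix $t\ge2$, put $T=\lceil t/3\rceil$, and fix a *cut* $y$ with $1\le y<n$. Vertices up to $y$ are *low*, and the others are *high*. A walk *enters at time $s$* if $P_{s-1}\le y<P_s$. A shortest walk of $t$ steps is *good* if it enters at some time $s\le t-T+1$ and $P_s,\dots,P_{s+T-1}$ are all high.

We shall find the costs of all good walks. The first step is to locate them by comparison with walks that start at $y$.

For $0\le k\le T$ and $1\le b\le t$, let $R(k,b,v)$ be the optimal walk of $k+b$ steps from $y$ to $v$ among those whose vertices at times $0,\dots,k$ are at least $y$. Let $\varphi(k,b,v)$ be its vertex at time $k$. For $k\ge1$ define

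$$Z(k,b)=\{(u,v):\ \varphi(k-1,b,v)\le u\le\varphi(k,b,v)\}. \tag{3}$$

For each $k$, the values of $\varphi$ come from $k+t$ successive searches, in which we carry along the vertex used at time $k$. So all of $\varphi$ is found in time $O(nt^2)$.

**Lemma 3.1.**

*(a) The function $\varphi(k,b,v)$ is nondecreasing in $k$ and in $v$.*

*(b) If $P$ is a shortest walk of $k+b$ steps, where $k\ge1$, with $P_0$ low and $P_1,\dots,P_k$ high, then $(P_k,P_{k+b})\in Z(k,b)$.*

*(c) For every $b$, we have $\sum_{k=1}^{T}|Z(k,b)|\le n(n+T)$.*

*Proof.* Monotonicity in $v$ is immediate from Lemma 2.1.

Let $P$ be either $R(k,b,v)$, with $k\ge1$, or a walk as in (b) that ends at $v$. In both cases $P[1,k+b]$ is optimal among the walks with the same ends and number of steps whose first $k$ vertices are at least $y$. Since $P_1\ge y$, Lemma 2.1 gives $R(k-1,b,v)\le P[1,k+b]$. Hence $\varphi(k-1,b,v)\le P_k$. This proves monotonicity in $k$ and the lower bound in (b).

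For the upper bound in (b), $P_0\le y$ and Lemma 2.1 give $P\le R(k,b,v)$. Finally, for each $v$ the sum over $k$ of $\varphi(k,b,v)-\varphi(k-1,b,v)+1$ telescopes to at most $n+T$, which proves (c). ∎

We also need to know approximately when a walk enters. A *timetable* is a family of possibly empty intervals $J(i,m,s)$, for all vertices $i$ and $1\le s\le m\le t$, with two properties.

- (T1) If the shortest $m$-step walk from $i$ to $j$ enters at time $s$, then $j\in J(i,m,s)$.
- (T2) For every $i$ and $m$, we have $\sum_s|J(i,m,s)|=O(n+t^2)$.

**Lemma 3.2.** *A timetable can be constructed in time $O(n^2+nt^2)$.*

*Proof.* Consider the shortest $m$-step walk from $i$ to $j$. If $i$ is low, let $\tau(i,j,m)$ be the first time at which the walk is high, or $m+1$ if there is none. If $i$ is high, let $\tau(i,j,m)$ be one more than the last time at which the walk is low, or $0$ if there is none. By Lemma 2.2, if the walk enters at time $s$ then $\tau(i,j,m)=s$. By Lemma 2.1, $\tau$ is nonincreasing in $j$.

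Mark the vertices $1,1+t,1+2t,\dots$ and $n$. For a marked $j$, a sequence of $t$ searches finds the first step of the shortest $m$-step walk from $i$ to $j$, for all $i$ and all $m\le t$. The first high time and last low time of each walk follow in constant time from those of its remainder. This takes $O(nt)$ time per mark and $O(n^2+nt)$ in all.

Let $J(i,m,s)$ be the union of the intervals $[j,j']$ between consecutive marks for which

$$\tau(i,j',m)\le s\le\tau(i,j,m).$$

By monotonicity this union is an interval and (T1) holds. For fixed $i$ and $m$, the drops of $\tau$ between consecutive marks add up to at most $m+1$. Therefore

$$\sum_s|J(i,m,s)|\le (t+1)\bigl((n/t+1)+(m+1)\bigr)=O(n+t^2).$$

One scan of the marks produces all intervals for a given $i$ and $m$ in time $O(n/t+t)$. ∎

**Lemma 3.3.** *Given a timetable, we can compute in time $O(n^2+nt^2)$ a matrix $H\ge A^t$ such that $H(i,j)=A^t(i,j)$ whenever the shortest $t$-step walk from $i$ to $j$ is good.*

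*Proof.* Let $1\le\theta\le T$. For $1\le b\le t$ define

$$X_b=Z(\theta,b),\qquad
Y_b=\begin{cases}Z(\theta-b,\,b)&\text{if } b<\theta,\\[2pt] \{(u,x):x\in J(u,\,b,\,b-\theta+1)\}&\text{if } b\ge\theta.\end{cases}$$

Suppose a good walk $P$ enters at time $s$. Put $h=s+\theta-1$ and $x=P_h$. Then

$$(x,P_{h+b})\in X_b\quad(1\le b\le t-h),\qquad (P_{h-b},x)\in Y_b\quad(1\le b\le h). \tag{4}$$

The first assertion is Lemma 3.1(b) for the piece $P[s-1,h+b]$. The second, for $b<\theta$, is Lemma 3.1(b) for $P[s-1,h]$. For $b\ge\theta$ it is (T1) for $P[h-b,h]$, which enters at its own time $b-\theta+1$.

*Choice of $\theta$.* Fix $b$ and sum $|X_b|+|Y_b|$ over all $\theta$. By Lemma 3.1(c) and (T2), the result is $O(n^2+nt^2)$. There are $t$ values of $b$ and at least $t/3$ values of $\theta$. Hence the best $\theta$ satisfies

$$\sum_{b=1}^t\bigl(|X_b|+|Y_b|\bigr)=O(n^2+nt^2). \tag{5}$$

Each set is described by $n$ intervals, so this $\theta$ can be found in time $O(nt^2)$. We fix it from now on.

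*The pieces.* Put $F_0=G_0=A^0$, and for $1\le b\le t$ let

$$F_b(x,v)=\min_k\,\bigl(F_{b-1}(x,k)+A(k,v)\bigr)\qquad\text{for }(x,v)\in X_b, \tag{6}$$

$$G_b(u,x)=\min_k\,\bigl(A(u,k)+G_{b-1}(k,x)\bigr)\qquad\text{for }(u,x)\in Y_b. \tag{7}$$

All other entries are $\infty$ and are not stored. For fixed $x$ and $b$, each of (6) and (7) is one search in $A$, whose offsets are the finite entries for $x$ in the preceding table. The required lists are obtained by bucket sorting $X_b$ and $Y_b$. By Fact A and (5), all the tables take time $O(n^2+nt^2)$.

The matrices $F_b$ satisfy QI. Indeed, $F_b(x,v)$ is the least cost of a $b$-step walk $Q$ from $x$ to $v$ with $(Q_0,Q_r)\in X_r$ for $1\le r\le b$. Both bounds in (3) are nondecreasing in $v$, so each $Z(k,b)$ is closed under coordinatewise minimum and maximum. The admissible walks are therefore closed under $\wedge$ and $\vee$, and (2) applies. For the same reason, $G_b$ satisfies QI when $b<\theta$.

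*Joining the pieces.* Let $H(i,j)$ be the least of the numbers

$$\min_x\,\bigl(G_h(i,x)+F_{t-h}(x,j)\bigr), \tag{8}$$

taken over those $h\in[\theta,t]$ for which $j\in J(i,t,h-\theta+1)$. An empty minimum is $\infty$. For fixed $i$ and $h$, (8) is one search in $F_{t-h}$, with $|J(i,t,h-\theta+1)|$ values of $j$ and at most one offset for each pair $(i,x)\in Y_h$. By (T2) and (5), these searches take total time $O(n^2+nt^2)$.

Every finite term in (8) is the cost of a $t$-step walk from $i$ to $j$, so $H\ge A^t$. If the shortest such walk is good, its value of $h$ is tried, by (T1). Its two pieces are admissible by (4), so $H(i,j)=A^t(i,j)$. ∎

*Proof of Theorem 1.* We may assume $t\ge2$. Put $q=\lceil n^{1/4}\rceil+1$.

*Case A). $t\le q$.*

Take $y=\lfloor n/2\rfloor$. Shortest walks that stay on one side of the cut are found by computing the $t$-th powers of the two diagonal blocks. We do this by the present procedure, recursively, down to blocks of size one.

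By Lemma 2.2, any other shortest walk consists of two or three maximal runs of vertices, alternately low and high. The longest run has at least $T$ vertices. If it is low, we make it high by reversing the order of the vertices and using the cut $n-y$. If it is the first run, we make it the last by transposing $A$. The walk is then good. So four applications of Lemmas 3.2 and 3.3 account for all these walks, and $A^t$ is the entrywise minimum of the results obtained.

A block of size $n'$ costs $O(n'^2+n't^2)$ apart from its recursive calls. The total is $O(n^2+nt^2\log n)$, which is $O(n^2)$.

*Case B). $q<t\le4n$.*

Since $4n<q^6$, the exponent has at most six digits in base $q$. Powers of $A$ satisfy QI, so the identity

$$A^{qe+d}=(A^e)^q\otimes A^d\qquad(0\le d<q) \tag{9}$$

reduces the problem to a bounded number of products and instances of Case A.

*Case C). $t>4n$.*

By Lemma 2.2, a shortest walk has at most $n-1$ ascents and at most $n-1$ descents. Its other steps are loops. Move all the loops to a vertex $v$ of the walk for which $A(v,v)$ is least. This does not increase the cost, and the new walk stays at $v$ from time $2n$ to time $t-2n$. Hence

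$$A^t(i,j)=\min_v\,\bigl(A^{2n}(i,v)+(t-4n)A(v,v)+A^{2n}(v,j)\bigr).$$

(Compare the expansions of high powers of general matrices in [11].) Once $A^{2n}$ is known, this is one search for each $i$. ∎

**Corollary.** *Theorem 1 also holds for real matrices satisfying the reverse of (1), and for $(\max,+)$ powers of either kind of matrix.*

*Proof.* If $A$ satisfies the reverse inequalities, reversing the order of the middle index in $A\otimes A$ makes both factors satisfy QI. So $A^2$ satisfies QI, and multiplication by $A$ takes $O(n^2)$ time. Apply Theorem 1 to $A^2$, and multiply by $A$ if $t$ is odd. Negating all entries exchanges $\min$ and $\max$. ∎

## 4. ON-LINE POWERS OF TRIANGULAR MATRICES.

Call $A$ *triangular* if $A(i,i)=0$, and $A(i,j)$ is real for $i<j$ and $\infty$ for $i>j$. For such a matrix, (1) is a condition only when $i\le i'\le j\le j'$, as in [14]. It includes

$$A(i,k)+A(k,j)\le A(i,j)\qquad\text{for } i\le k\le j. \tag{10}$$

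Products of triangular matrices are triangular, and walks of finite cost are nondecreasing.

In a recurrence, the matrix to be powered is not known in advance, since its entries depend on the power itself. We therefore prescribe an order in which the entries become available. The *standard order* of the pairs $i<j$ in $[l,r]$ is defined recursively. If $r-l\ge2$, put $y=\lfloor(l+r)/2\rfloor$. List the pairs in $[l,y]$, then those in $[y,r]$, and then those with $i<y<j$ by increasing $j-i$, breaking ties by $i$. Each pair comes after all pairs nested inside it.

An algorithm is *on-line* if it receives its input entries in the standard order and reports its output at $(i,j)$ before receiving the input at the next pair.

**Theorem 2.** *If an $n\times n$ matrix $A$ is triangular and satisfies QI, then for any $t\ge1$ the power $A^t$ can be computed on-line in total time $O(n^2)$, with a constant independent of $t$.*

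**Example 2.** Let $v_1,\dots,v_n$ be the vertices of a convex polygon, and let $A(i,j)=-\|v_i-v_j\|$ for $i\le j$. Then $-A^t$ is the matrix $D^{(t)}$ of [14, Section 4], which lists the lengths of the longest forward chains of at most $t$ chords between all pairs of vertices. Theorem 2 computes it in time $O(n^2)$ in place of $O(n^2\log t)$.

Single products are handled by the method of Knuth and Yao.

**Fact C** (cf. [14, Lemmas 2.2 and 4.2]). *Let $A$ and $B$ be triangular and satisfy QI. The numbers $\min_k(A(i,k)+B(k,j))$ can be found in the standard order in total time $O(n^2)$, using at $(i,j)$ only terms of that minimum. The range of $k$ may be $i\le k\le j$, or $i\le k<j$, or $i<k<j$.*

*Proof.* Let $K(i,j)$ be the least minimizer. Suppose $i\le i'$, $j\le j'$ and $K(i,j)>K(i',j')$. Then each of these two minimizers lies in the range of the other pair, and exchanging them by QI shows that $K(i',j')$ is also a minimizer for $(i,j)$. This is a contradiction. So for $j-i\ge3$ it suffices to scan from $K(i,j-1)$ to $K(i+1,j)$. For fixed $j-i$, the lengths of these scans telescope to $O(n)$. ∎

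For powers we adapt Section 3. Fix $1<y<n$, and suppose that $A$ is known on the two *halves* $[1,y]$ and $[y,n]$. In the next two lemmas we assume only that $A$ is generic, satisfies QI, and is finite exactly when $i\le j$. The construction of Lemma 3.2 reads entries outside the halves, so we need another timetable. The exchange argument behind it is related to the fact that forcing a shortest path through a vertex changes its number of links by at most one [4, Lemma 4.6].

**Lemma 4.1.** *A timetable can be constructed from the two halves in time $O(nt^3\log n)$. Its intervals contain only high vertices, and are empty when $i$ is high.*

*Proof.* Only a walk from a low vertex $i$ to a high vertex $j$ can enter. For low $i$ put $J(i,1,1)=[y+1,n]$. For $i\le y<j$ and $2\le m\le t$, let

$$E_j(s)=A^s(i,y)+A^{m-s}(y,j)\qquad(0\le s\le m).$$

This is the least cost of an $m$-step walk from $i$ to $j$ that is at $y$ at time $s$. Note that $E_j(1)$ is finite. Let $\sigma(i,j,m)$ be the largest minimizer of $E_j$.

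Let $P$ be the shortest $m$-step walk from $i$ to $j$. We claim that

$$P_s\ge y\ \Rightarrow\ E_j(s)\le E_j(s')\ \text{ for } s'>s, \tag{11}$$

$$P_s\le y\ \Rightarrow\ E_j(s)\le E_j(s')\ \text{ for } s'<s. \tag{12}$$

To prove (11), assume that $E_j(s')$ is finite, let $Q$ attain it, and put $d=s'-s$. Writing a dot for concatenation, form

$$\begin{aligned}
Q'&=\bigl(P[0,s]\wedge Q[d,s']\bigr)\cdot\bigl(P[s,m-d]\wedge Q[s',m]\bigr)\cdot P[m-d,m],\\
P'&=Q[0,d]\cdot\bigl(P[0,s]\vee Q[d,s']\bigr)\cdot\bigl(P[s,m-d]\vee Q[s',m]\bigr).
\end{aligned}$$

The pieces fit together because $Q_d\ge i$, $P_s\ge y=Q_{s'}$ and $P_{m-d}\le j$. Both walks go from $i$ to $j$ in $m$ steps, and $Q'_s=y$. By (2),

$$\operatorname{cost}(Q')+\operatorname{cost}(P')\le\operatorname{cost}(Q)+\operatorname{cost}(P).$$

Since $P$ is shortest, (11) follows. Reversing both time and the order of the vertices gives (12).

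Now suppose that $P$ enters at time $s$. In the construction above,

$$P'_{s'-1}=\max(P_{s-1},Q_{s'-1})\le y<P_{s'-1}.$$

Thus $P'\ne P$, and genericity makes (11) strict whenever $E_j(s')$ is finite. Together with (12) at time $s-1$, this shows that $\sigma(i,j,m)\in\{s-1,s\}$. Hence the sets

$$J(i,m,s)=\{j>y:\ \sigma(i,j,m)\in\{s-1,s\}\}$$

satisfy (T1). For fixed $i$ and $m$, their sizes add up to at most $2n$.

To see that they are intervals, we show that $\sigma$ is nonincreasing in $j$. For $b\le b'$ and $y<j\le j'$,

$$A^b(y,j)+A^{b'}(y,j')\le A^b(y,j')+A^{b'}(y,j).$$

This is (2), applied to a $b$-step walk to $j'$ and the last $b$ steps of a $b'$-step walk to $j$. Suppose that $s=\sigma(i,j,m)$ is smaller than $s'=\sigma(i,j',m)$. Taking $b=m-s'$ and $b'=m-s$ gives

$$E_j(s')+E_{j'}(s)\le E_{j'}(s')+E_j(s).$$

Then $s'$ also minimizes $E_j$, contrary to the choice of $s$.

The numbers $A^s(i,y)$ and $A^s(y,j)$ for $s\le t$ involve only the halves and take time $O(nt)$. One value of $\sigma$ then costs $O(t)$, and the ends of each of the $O(nt^2)$ intervals are found by binary search. ∎

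**Lemma 4.2.** *Suppose the entries $A(i,j)$ with $i<y<j$ arrive in any order that puts nested pairs first. A matrix $H$ as in Lemma 3.3 can be computed in total time $O(n^2+nt^3\log n)$, with $H(i,j)$ reported before the entry following $A(i,j)$ arrives.*

*Proof.* Use the timetable of Lemma 4.1, and define $\varphi(k,b,v)$ and (3) only for $v\ge y$. The walks $R(k,b,v)$ then have finite cost and lie in $[y,n]$. A walk that has entered never returns to a low vertex, so the proofs of Lemmas 3.1 and 3.3 apply unchanged. It remains to schedule the computation.

The halves determine $\varphi$, the value of $\theta$, the sets $X_b$ and $Y_b$, all the tables $F_b$, and the tables $G_b$ with $b<\theta$. We compute these at the outset. We can also determine in advance which remaining entries are finite: $G_b(u,x)$ is finite exactly when $(u,x)\in Y_b$ and $G_{b-1}(k,x)$ is finite for some $k\ge u$. Thus all lists of rows and columns can be prepared beforehand, and each row attached to the pair at which it is due.

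Treat the known pairs $(y,j)$ as arriving first, by increasing $j$. When $A(i,j)$ arrives, compute $G_b(i,j)$ for those $b\ge\theta$ with $(i,j)\in Y_b$, by increasing $b$, and then compute $H(i,j)$. Each minimum is obtained by resuming one of the following searches.

1. For each low $u$, one search evaluates (7) for $b=\theta$, by increasing $x$. Its matrix is $G_{\theta-1}$, which satisfies QI, and its offsets are the entries $A(u,k)$ with $k\ge y$. The answer for $x$ needs only $k\le x$.
2. For each high $x$ and each $b>\theta$, one search evaluates (7), by decreasing $u$. Its matrix is $A$ on $[1,y]$, and its offsets are the finite $G_{b-1}(k,x)$. The answer for $u$ needs only $k\ge u$.
3. For each low $i$ and each $h$, one search evaluates (8), by increasing $j$. Its matrix is $F_{t-h}$, and its offsets are the finite $G_h(i,x)$. The answer for $j$ needs only $x\le j$.

In every case the matrix is known from the outset. Since nested pairs come first, the rows fall due in the stated order, and the offsets they need are available by then. So Fact B applies. Searches of the first kind cost $O(n)$ each, and the others cost what they did in Lemma 3.3. ∎

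*Proof of Theorem 2.* Since $A^t=A^n$ for $t\ge n$, we may assume $2\le t\le n$. Let $q=\lceil n^{1/4}\rceil+1$, and suppose first that $t\le q$. Following the standard order, we handle the two halves recursively and then the pairs $i<y<j$. For adjacent vertices, the real part of $A^t(i,i+1)$ is just $A(i,i+1)$.

Before perturbation all loops cost zero. After it, a shortest walk makes all its loops at its first vertex, since this minimizes the $\varepsilon$-term. A shortest $t$-step walk from $i<y$ to $j>y$ therefore visits $y$ at most once. So it has at least $\lceil t/2\rceil\ge T$ vertices above $y$, or that many below $y$.

In the first case the walk is good. In the second case its mirror image is good for the matrix $\tilde A(i,j)=A(n+1-j,\,n+1-i)$ with the cut $n+1-y$. We run Lemma 4.2 for $A$ and $\tilde A$ side by side and report the smaller of the two corresponding answers. Summed over the recursion, the time is $O(n^2+nt^3\log^2n)$, which is $O(n^2)$.

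For larger $t$, use (9). This gives a bounded number of stages, each of which is a product or a power with exponent at most $q$. The products are on-line by Fact C. All stages use the same order of pairs, so each input entry can be passed through all of them before the next one arrives. ∎

## 5. OPTIMAL MULTIWAY TREES.

Let $W$ be a triangular matrix on $[0,n]$, and let $t\ge2$. Define a triangular matrix $C$ by $C(i,i+1)=0$ and, for $j-i\ge2$,

$$C(i,j)=W(i,j)+M(i,j),\qquad M(i,j)=\min_{\substack{i=k_0<k_1<\dots<k_r=j\\ 2\le r\le t}}\ \sum_{l=1}^r C(k_{l-1},k_l). \tag{13}$$

We complete $M$ to a triangular matrix with $M(i,i+1)=0$.

**Theorem 3.** *If $W$ is triangular, satisfies QI, and has $W(i,i+1)=0$ for all $i$, then the table $C$ defined by (13) can be computed in time $O(n^2)$, with a constant independent of $t$.*

This covers Theorem 3 of [14]. There the increment $w$ is nonnegative and satisfies the quadrangle inequalities and the triangle inequalities $w(i,j)+w(j,j')\le w(i,j')$ for $i<j<j'$. Put $W(i,j)=w(i+1,j)$ for $j-i\ge2$, and $W(i,i+1)=0$. Then $C(i,j)$ is Yao's $c(i+1,j)$. To check QI for $W$, it suffices to check the adjacent inequalities

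$$W(i,j)+W(i+1,j+1)\le W(i+1,j)+W(i,j+1)\qquad(i<j), \tag{14}$$

because the others are sums of these. For $j-i=1$, (14) is the nonnegativity of $w$. For $j-i=2$ it is a triangle inequality for $w$, and for $j-i\ge3$ it is a quadrangle inequality for $w$.

**Example 3.** Let the keys $1,\dots,n-1$ be sought with probabilities $p_1,\dots,p_{n-1}$, and suppose that no search is unsuccessful. Each node of a search tree may hold up to $t-1$ keys. With $W(i,j)=p_{i+1}+\dots+p_{j-1}$, the least expected number of nodes visited is $C(0,n)$. This $W$ meets the hypotheses of Theorem 3.

The next lemma is essentially Lemma 5.3 of [14]. We include a short proof in the present notation.

**Lemma 5.1.** *Under the hypotheses of Theorem 3, $M=C^t$ and $C$ satisfies QI.*

*Proof.* By (10) we have $W\ge0$, so $C\ge M\ge0$. Once its loops are deleted, a $t$-step walk of finite cost is a partition into at most $t$ parts. The partition with one part costs $C(i,j)\ge M(i,j)$. Hence $M=C^t$.

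We prove (14) for $C$ by induction on $\delta=j-i$. For $\delta=1$ it says that $C(i,i+2)\ge0$. For $\delta\ge2$, let $P$ be a $t$-step walk attaining $M(i,j+1)$ with at least two steps that are not loops, and let $Q$ be a $t$-step walk attaining $M(i+1,j)$. Every step of either walk spans at most $\delta$. So the instances of QI needed for (2) follow from the induction hypothesis. The walks $P\wedge Q$ and $P\vee Q$ go from $i$ to $j$ and from $i+1$ to $j+1$, which proves (14) for $M$. Adding (14) for $W$ gives it for $C$. ∎

*Proof of Theorem 3.* The on-line algorithm reads its input at $(i,j)$ before answering there, while $C(i,j)$ is not known until $M(i,j)$ is. We therefore give it the matrix $B=C^2$, which is triangular and satisfies QI, with the exponent $\lfloor t/2\rfloor$. Let $D=B^{\lfloor t/2\rfloor}$. By (10), for $j-i\ge2$ the minimum defining $B(i,j)$ is attained with $i<k<j$, so it does not need $C(i,j)$.

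For each pair $(i,j)$ in the standard order, do the following.

1. Set $B(i,j)=\min_{i<k<j}(C(i,k)+C(k,j))$, or $B(i,j)=0$ if $j=i+1$.
2. Give $B(i,j)$ to the algorithm of Theorem 2, and receive $D(i,j)$.
3. If $t$ is even, set $M(i,j)=D(i,j)$. If $t$ is odd, set $M(i,j)=\min_{i\le k<j}(C(i,k)+D(k,j))$.
4. Set $C(i,j)=W(i,j)+M(i,j)$.

In step 3 the omitted term $k=j$ equals $C(i,j)$, which is at least the term $D(i,j)$ for $k=i$. So step 3 computes $C^t(i,j)$, as Lemma 5.1 requires. Every step uses only values already found, and by induction all the values are correct. Steps 1 and 3 take total time $O(n^2)$ by Fact C, and step 2 does so by Theorem 2. ∎

**Corollary.** *When only successful searches carry weight, an optimal $t$-way search tree on $n$ keys can be constructed in time $O(n^2)$, for any $t\ge2$.*

*Proof.* Compute $C$ for Example 3 and work down from the root. An interval with $j-i\le t$ is split into unit intervals. For a longer interval, $t$ searches in $C$ find an optimal walk in time $O(nt)$, and by (10) its partition can be refined to exactly $t$ parts at no extra cost. The tree has $O(n/t)$ nodes with $t$ children, so the total time is $O(n^2)$. ∎

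## 6. CONCLUDING REMARKS.

Under the hypotheses above, the $t$-way partition problems take the same order of time as the two-way ones. We note some limits of this result.

1. The bounds are optimal for the full tables. We claim no lower bound for the single value $C(0,n)$, and do not know whether it can be found in $o(n^2)$ time for all admissible $W$ when, say, $t=\sqrt n$.

2. The count (5) depends on all factors being equal, since a piece is indexed by its number of steps and not by its starting time. The argument gives no bound for a product of $t$ different matrices.

3. The Corollary of Section 3 needs all entries to be finite. It does not cover $(\min,+)$ powers of triangular matrices that satisfy the reverse inequalities only above the diagonal.

4. Theorem 3 does not cover multiway search trees in which unsuccessful searches carry weight. Yao [14, Section 6] showed that their cost function can violate QI.

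## REFERENCES

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica 2 (1987), 195–208.

[2] A. Aggarwal, B. Schieber and T. Tokuyama, *Finding a minimum-weight k-link path in graphs with the concave Monge property and applications*, Discrete and Computational Geometry 12 (1994), 263–280.

[3] S. Aubry and P. Y. Le Daeron, *The discrete Frenkel–Kontorova model and its extensions I*, Physica D 8 (1983), 381–422.

[4] S. Chi and J. Lian, *A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs*, arXiv:2611.37194, 2026.

[5] P. Gawrychowski, E. Gorbachev and T. Kociumaka, *Core-sparse Monge matrix multiplication: improved algorithm and applications*, arXiv:2408.04613, 2024.

[6] L. Gotlieb, *Optimal multi-way search trees*, SIAM Journal on Computing 10 (1981), 422–433.

[7] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, Journal of the ACM 32 (1985), 130–136.

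[8] D. E. Knuth, *Optimum binary search trees*, Acta Informatica 1 (1971), 14–25.

[9] L. L. Larmore and B. Schieber, *On-line dynamic programming with applications to the prediction of RNA secondary structure*, Journal of Algorithms 12 (1991), 490–515.

[10] B. Schieber, *Computing a minimum weight k-link path in graphs with the concave Monge property*, Journal of Algorithms 29 (1998), 204–222.

[11] S. Sergeev and H. Schneider, *CSR expansions of matrix powers in max algebra*, Transactions of the American Mathematical Society 364 (2012), 5969–5994.

[12] A. Tiskin, *Fast distance multiplication of unit-Monge matrices*, Algorithmica 71 (2015), 859–888.

[13] D. M. Topkis, *Minimizing a submodular function on a lattice*, Operations Research 26 (1978), 305–321.

[14] F. F. Yao, *Efficient dynamic programming using quadrangle inequalities*, Xerox PARC Report CSL-80-4, 1980; also in Proc. 12th ACM Symposium on Theory of Computing, 1980, 429–435.
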